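\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\numberwithin{equation}{section}
\def\FF{{\mathbb F}}
\def\EE{{\mathbb E}}
\def\F{{\mathcal F}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}

\begin{document}
\title{On generic $(r,s)$--erasure correcting sets with $r-s$ fixed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generic $(r,s)$--erasure correcting set supplies every binary linear code of
codimension $r$ with parity checks that iteratively decode all correctable
patterns of at most $s$ erasures. We study the minimum size $F(r,s)$ of such a
set when $d=r-s$ is fixed and $r$ is large. In this range the lower bound of
Ahlswede and Aydinian and the upper bound of Hollmann and Tolhuizen are a factor
of about $2^d$ apart. We close the gap by showing that
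$F(r,r-d)=(1-o(1))2^{r-1}$ for every fixed $d$. For $d=2$ and all sufficiently
large $r$ we obtain an exact result. If $r$ is even, then
$F(r,r-2)=2^{r-1}-2^{r/2}$, attained by an elliptic quadric with a subspace
removed. If $r$ is odd, then $2^{r-1}-F(r,r-2)$ equals the maximum size of a
Sidon set in $\FF_2^{r-1}$.
\end{abstract}

\noindent{\bf Keywords:} Iterative decoding, generic erasure correcting set,
Sidon set, quadric, Ramsey theory

\section{Introduction}

An iterative decoder for the binary erasure channel repeatedly looks for a
parity check that involves exactly one erased position. It halts when the
remaining erasures form a {\it stopping set} \cite{Di}. Redundant checks remove
stopping sets, and one wants to use few of them \cite{SV}. The best one can hope
for is to decode the {\it correctable} patterns, those which contain the support
of no nonzero codeword.

Hollmann and Tolhuizen \cite{HT2} asked for one choice of checks that serves all
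codes of a given codimension. A set $A\subseteq\FF_2^r$ is a {\it generic
$(r,s)$--set} if, for every binary matrix $H$ with $r$ independent rows, the
checks $aH$, $a\in A$, decode all correctable patterns of at most $s$ erasures in
the code defined by $H$. The smallest size of such a set is $F(r,s)$.

We use the following notation. We put $V=\FF_2^r$, $d=r-s$ and
$[n]=\{1,\ldots,n\}$. A $k$--subspace is a subspace of dimension $k$, and its
cosets are $k$--planes. The density of a set $X$ in its ambient space is
$\mu(X)$, and $\EE$ is the uniform average. Logarithms are binary. We write
$G(r,s)$ for the minimum size of a subset of $V$ meeting all $(r-s)$--planes.
These are the $(r,s)$--good sets of \cite{HT}.

The closest earlier results are the next two theorems.

\begin{theo}{\rm\cite{HT2}}\label{HT}
For $2\le s\le r$,
\begin{equation}\label{eqHT}
F(r,s)\le\sum_{i=0}^{s-1}\binom{r-1}{i}\le 2^{r-1}.
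\end{equation}
Moreover $F(r,2)=r$ and $F(r,r)=2^{r-1}$.
\end{theo}

Ahlswede and Aydinian sharpened the general bounds of \cite{HT} as follows.

\begin{theo}{\rm\cite{AA}}\label{AA}
For $2\le s<r$,
\begin{equation}\label{eqAA}
2^{s-1}+r-s\le F(r,s)<\frac{rs-\log s!}{-\log(1-s2^{-s})}.
\end{equation}
If $s\ge4$, then also $F(r,s)\ge G(r-\lceil s/2\rceil,\lfloor s/2\rfloor)-1$.
\end{theo}

The range in which $s$ is close to $r$ was proposed for study in \cite{HT2},
together with the conjecture $F(r,r-1)=2^{r-1}-1$. For fixed $d$ and large $r$
the two theorems give only
$$2^{r-d-1}+d\le F(r,r-d)\le 2^{r-1}-\Theta(r^{d-1}).$$
For $d=2$ this reads $2^{r-3}+2\le F(r,r-2)\le2^{r-1}-r$. Good sets are better
understood here: $G(r,r-d)=(1-o(1))2^r$, because a dense set always contains a
$d$--plane (see \cite{BDGP} and the references there). For generic sets one has
to find many parallel planes which together span the space.

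The plan of the paper is as follows.

In Section II we restate the problem in terms of the complement of a generic set.

In Section III we relate it to Sidon sets and to quadrics, which gives two
constructions. We also collect the known results that we need.

In Section IV we prove (Theorem \ref{main1}) that for every fixed $d\ge1$
$$F(r,r-d)=(1-o(1))\,2^{r-1}\qquad(r\to\infty).$$
This raises the lower bound in (\ref{eqAA}) by the factor $(1-o(1))2^d$, which is
best possible.

In Section V we prove (Theorem \ref{main2}) that for all sufficiently large $r$
$$F(r,r-2)=\begin{cases}2^{r-1}-2^{r/2},& r\text{ even},\\
2^{r-1}-\sigma(r-1),& r\text{ odd},\end{cases}$$
where $\sigma(n)$ is the maximum size of a Sidon set in $\FF_2^n$.

We do not improve the bounds for $G(r,s)$, nor those for $F(r,s)$ with $s$ fixed
and $r$ large.

\section{Properties of generic $(r,r-d)$--sets}

We start from the criterion of Hollmann and Tolhuizen.

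\begin{prop}{\rm\cite{HT2}}\label{crit}
A set $A\subseteq V$ is a generic $(r,s)$--set if and only if for each
$r\times s$ matrix $M$ of rank $s$ some vector $aM$, $a\in A$, has weight one.
\end{prop}

For $B\subseteq V$ and a subspace $U$ let
$$B_U=\{x\in V:\ x+U\subseteq B\}.$$
The next statement is the complementary form of \cite[Proposition 3]{AA}.

\begin{prop}\label{comp}
Let $0\le d<r$ and $B=V\setminus A$. Then $A$ is a generic $(r,r-d)$--set if and
only if for every $d$--subspace $U$ there is a nonzero linear functional $\xi_U$
that vanishes on $B_U$.
\end{prop}
\begin{proof}
Taking preimages of the unit vectors identifies the surjections
$V\to\FF_2^{r-d}$ having kernel $U$ with the ordered bases of $V/U$. By
Proposition \ref{crit}, $A$ fails to be generic exactly when, for some $U$, the
cosets of $U$ inside $B$ include a basis of $V/U$. This says that $B_U$ spans $V$.
\end{proof}

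We call $B$ {\it $d$--admissible} if it has this property, and then we fix a
choice of the functionals $\xi_U$. Thus $2^r-F(r,r-d)$ is the maximum size of a
$d$--admissible set.

\section{Relation to Sidon sets and quadrics}

{\it Sidon sets}: A subset of $\FF_2^n$ is a Sidon set if it contains no
$2$--plane. Hence $G(n,n-2)=2^n-\sigma(n)$. Also, $\sigma(n)-1$ is the greatest
length of a double--error--correcting binary linear code with $n$ parity checks.
The sums of pairs in a Sidon set are distinct, so $\binom{\sigma(n)}2<2^n$. For
even $n$ the BCH set $\{(x,x^3):x\in\FF_{2^{n/2}}\}$ is a Sidon set \cite{MS}.
Therefore
\begin{equation}\label{sid}
\sigma(r-1)\le2^{r/2}\quad(r\text{ even}),\qquad
2^{(r-1)/2}\le\sigma(r-1)<2^{r/2}+1\quad(r\text{ odd}).
\end{equation}
The first construction is elementary and we claim no novelty for it.

\begin{prop}\label{con1}
For $r\ge4$ we have $F(r,r-2)\le2^{r-1}-\sigma(r-1)$.
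\end{prop}
\begin{proof}
Let $H$ be an $(r-1)$--subspace, let $S\subseteq V\setminus H$ be a Sidon set of
size $\sigma(r-1)$, and put $B=H\cup S$. Consider a $2$--subspace $U$. If
$U\subseteq H$, then $B_U=H$. Otherwise each coset of $U$ inside $B$ meets $S$ in
a coset of $U\cap H$, and two such cosets would form a $2$--plane in $S$. So $B_U$
is at most one coset of $U$, and its span has dimension at most $3<r$.
\end{proof}

{\it Quadrics}: By a quadratic form we mean a polynomial $Q:V\to\FF_2$ of degree
at most two with $Q(0)=0$. Its polar form $\beta(x,y)=Q(x+y)+Q(x)+Q(y)$ is
alternating, and by the rank of $Q$ we mean the rank of $\beta$. We recall some
standard facts \cite[Ch.~15]{MS}. The form $Q$ is linear on every subspace on
which $\beta$ vanishes. Restriction to codimension $k$ lowers the rank by at most
$2k$, and $|\EE(-1)^Q|\le2^{-{\rm rank}(Q)/2}$. A form of rank $r$ is
{\it hyperbolic} or {\it elliptic}. It has respectively $2^{r-1}+2^{r/2-1}$ or
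$2^{r-1}-2^{r/2-1}$ zeros, and the largest subspaces on which it vanishes have
dimension $r/2$ or $r/2-1$.

\begin{prop}\label{con2}
Let $r\ge4$ be even. Let $Q$ be elliptic, and let $L$ be an $(r/2-1)$--subspace on
which $Q$ vanishes. Then $\{x:Q(x)=0\}\setminus L$ is a generic $(r,r-2)$--set.
Consequently
$$F(r,r-2)\le2^{r-1}-2^{r/2}.$$
\end{prop}
\begin{proof}
The complement is $B=\{x:Q(x)=1\}\cup L$. Let $U=\langle u,v\rangle$ be a
$2$--subspace. The values of $Q$ on any coset of $U$ add up to $\beta(u,v)$.

If $\beta(u,v)=1$, every coset contains a zero of $Q$. Hence $B_U\subseteq L+U$,
and $\dim(L+U)\le r/2+1<r$.

If $\beta(u,v)=0$, then $Q$ is affine on every coset of $U$. Choose a nonzero
$w\in U$ with $Q(w)=0$, taking $w\in L$ if possible. Let $x+U\subseteq B$. If $Q$
is not constant on $x+U$, it has exactly two zeros there. They form
$(x+U)\cap L$, so they differ by the only nonzero vector of $U\cap L$, which is
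$w$. In all cases $Q(x+w)=Q(x)$, that is, $\beta(x,w)=0$. We take
$\xi_U=\beta(\cdot,w)$.
\end{proof}

{\it Remark 1} This gives $F(6,4)\le24$ and $F(8,6)\le112$, where (\ref{eqHT})
gives $26$ and $120$. It also shows that an admissible set of density $1/2$ can
be far from every hyperplane. A proof of the lower bound must therefore allow
$\xi_U$ to vary with $U$.

\subsection*{Some known results used below}

We shall often use the minimum distance of Reed--Muller codes \cite{MS}:

\smallskip\noindent
(RM) {\it The support of a polynomial of degree at most $k$ over $\FF_2$ is empty
or has density at least $2^{-k}$.}
\smallskip

A {\it grid of side $m$} in $[n]^k$ is a product of $k$ subsets of size $m$. A
{\it box} is a grid of side two. For $k=0$ there is one point and one box.
Besides Ramsey's theorem we need the following.

\begin{theo}\label{ramsey}
Given $k,m$ and $\delta>0$, the following hold for all large $n$.

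(i) {\rm\cite{E}} Every subset of $[n]^k$ of density at least $\delta$ contains a
grid of side $m$.

(ii) {\rm\cite[Sec.~5.1]{GRS}} For every two--colouring of the boxes of $[n]^k$
there is a grid of side $m$ whose boxes all have the same colour.

(iii) {\rm\cite{ER}} For every function of pairs $a<b$ in $[n]$, with any range,
there is an $m$--subset on which the function is constant, or is an injective
function of $a$, of $b$, or of $(a,b)$.
\end{theo}

For $h:V\to\mathbb R$ put $\Delta_uh(x)=h(x)h(x+u)$. The Gowers norms \cite{Go}
are defined for $k\ge2$ by
$\|h\|_{U^k}^{2^k}=\EE\,\Delta_{u_1}\cdots\Delta_{u_k}h(x)$. Every Fourier
coefficient of $h$ is at most $\|h\|_{U^2}$ in absolute value. If $|h|\le1$, then
$\|h\|_{U^3}^8\le\EE|h|$. A {\it quadratic phase} is a function $(-1)^q$ with
$\deg q\le2$. Multiplication by a quadratic phase preserves the $U^3$ norm.

\begin{theo}\label{inverse}
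Let $r\to\infty$ and $h=h_r:V\to[-1,1]$.

(i) {\rm\cite{Sa}} If $\max_{\deg q\le2}|\EE\,h(-1)^q|\to0$, then
$\|h\|_{U^3}\to0$.

(ii) {\rm\cite{AKKLR,BKSSZ}} If $h$ takes the values $\pm1$ and
$\|h\|_{U^3}\to1$, then $h$ equals a quadratic phase outside a set of density
$o(1)$.
\end{theo}

Part (i) is stated in \cite{Sa} for functions with values $\pm1$. The form above
follows by rounding the values of $h$ independently at random.

\section{Improving the lower bound for $F(r,r-d)$}

The set $B_U$ is an intersection of $2^d$ translates of $B$. We prove a statement
about intersections of arbitrary sets, because this more general form allows
induction on $d$.

\begin{lemm}\label{grid}
For every $d\ge0$ and $\varepsilon>0$ there is an $n=n(d,\varepsilon)\ge2$ with
the following property. Let $W$ be a finite affine space over $\FF_2$, and let the
sets $B_g\subseteq W$, $g\in[n]^d$, have average density at least
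$1/2+\varepsilon$. Then for some box $R$ no nonconstant affine function on $W$
vanishes on $\bigcap_{g\in R}B_g$.
\end{lemm}

\begin{proof}
For $d=0$ this holds because an affine hyperplane has density $1/2$. Let $d\ge1$,
and put
$$m=n(d-1,\varepsilon/4),\qquad p=\lceil8m^{2d}/\varepsilon\rceil.$$
Suppose that for every box some nonconstant affine function vanishes on the
corresponding intersection, and fix one for each box. We pass to smaller grids
several times. All sizes required along the way depend only on $d$ and
$\varepsilon$.

At least a fraction $\varepsilon/2$ of the sets have density at least
$1/2+\varepsilon/2$. By Theorem \ref{ramsey}(i) we may assume that all of them do.
Take a product $\Gamma_0\times I$, where $\Gamma_0$ is a large
$(d-1)$--dimensional grid and the set $I$ is much larger still. For a box $R$ of
$\Gamma_0$ put $B_{R,a}=\bigcap_{g\in R}B_{(g,a)}$, and let
$\phi^R_{a,b}=\phi^R_{b,a}$ be the function fixed for $R\times\{a,b\}$. Thus
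$$\phi^R_{a,b}=0\quad\text{on }B_{R,a}\cap B_{R,b}.$$
Applying Theorem \ref{ramsey}(iii) once for each $R$, we shrink $I$ so that every
map $\{a,b\}\mapsto\phi^R_{a,b}$ has one of the four types listed there. By Theorem
\ref{ramsey}(ii) there is a grid $\Gamma\subseteq\Gamma_0$ of side $m$ such that
this map is constant either for all boxes of $\Gamma$ or for none. From now on
$R$ denotes a box of $\Gamma$.

Next we shrink $I$ so that, for every $R$ and every increasing or decreasing
sequence $t_0,\ldots,t_p$ in $I$,
\begin{equation}\label{cover}
\mu\bigl(B_{R,t_0}\setminus(B_{R,t_1}\cup\cdots\cup B_{R,t_p})\bigr)\le1/p.
\end{equation}
By Ramsey's theorem we may assume that, for given $R$ and direction,
(\ref{cover}) holds always or never. Take a monotone sequence
$t_0,\ldots,t_{2p}$ in that direction. The sets
$B_{R,t_j}\setminus(B_{R,t_{j+1}}\cup\cdots\cup B_{R,t_{j+p}})$, $0\le j\le p$, are
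disjoint, so one of them has density at most $1/p$. Hence (\ref{cover}) holds
always.

Remove the first $p$ and the last $p$ elements of $I$ and call the rest $J$. Let
$P_R$ consist of the last $p$ elements if $\phi^R$ is an injective function of the
smaller index, and of the first $p$ elements otherwise. For $a\in J$ and
$g\in\Gamma$ define
$$E_a=\bigcup_R\Bigl(B_{R,a}\setminus\bigcup_{t\in P_R}B_{R,t}\Bigr),\qquad
C_{g,a}=B_{(g,a)}\setminus E_a,\qquad C_{R,a}=\bigcap_{g\in R}C_{g,a}.$$
By (\ref{cover}) we have $\mu(E_a)\le\varepsilon/8$, so
$\mu(C_{g,a})\ge1/2+3\varepsilon/8$. For $x\in W$ choose $t(x,R)\in P_R$ with
$x\in B_{R,t(x,R)}$. If no such element exists, then $x$ lies in no $C_{R,a}$, and
we choose $t(x,R)\in P_R$ arbitrarily. In either case, for all $a\in J$,
\begin{equation}\label{star}
x\in C_{R,a}\ \Longrightarrow\ \phi^R_{t(x,R),a}(x)=0.
\end{equation}

{\it Case 1: for every $R$ the function $\phi^R_{a,b}$ does not depend on $a,b$.}
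By (\ref{star}) it vanishes on $C_{R,a}$. For any fixed $a\in J$ the sets
$C_{g,a}$, $g\in\Gamma$, contradict the induction hypothesis.

{\it Case 2: for every $R$ and $t\in P_R$ the functions $\phi^R_{t,a}$, $a\in J$,
are distinct.} Here we fix $x$ and let $a$ vary. Let $K$ be the set of pairs
$(R,t)$ with $t\in P_R$, and define affine maps
$$L_a:W\to\FF_2^K,\qquad L_a(x)=\bigl(\phi^R_{t,a}(x)\bigr)_{(R,t)\in K}.$$
By the pigeonhole principle we can shrink $J$ so that, for each
$\lambda\in\FF_2^K$, the functions $\lambda\cdot L_a$, $a\in J$, are either all
equal or have pairwise distinct linear parts. We keep
$|J|\ge(2^{|K|+3}/\varepsilon)^2$. The vectors $\lambda$ of the first kind form a
subspace $\Lambda$, which contains no unit vector. So for each $x$ the points
$L_a(x)$ lie in one coset $W_x$ of $\Lambda^\perp$, and no coordinate is constant
on $W_x$.

Let $\nu_x$ be the distribution of $L_a(x)$ for uniform $a\in J$, and let $D(x)$ be
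its $\ell_1$--distance from the uniform distribution on $W_x$. Put
$\hat\nu_x(\lambda)=\EE_a(-1)^{\lambda\cdot L_a(x)}$. Fourier inversion gives
$D(x)\le\sum_{\lambda\notin\Lambda}|\hat\nu_x(\lambda)|$. For
$\lambda\notin\Lambda$, orthogonality of characters gives
$\EE_x\hat\nu_x(\lambda)^2=1/|J|$. Therefore
$$\EE_xD(x)\le2^{|K|}/\sqrt{|J|}\le\varepsilon/8.$$
Let $h(x,a)$ be the fraction of $g\in\Gamma$ with $x\in C_{g,a}$. Its average is at
least $1/2+3\varepsilon/8$, so we can fix $x$ with
$$\EE_ah(x,a)-D(x)\ge1/2+\varepsilon/4.$$
For each $w$ in the support of $\nu_x$, let $a(w)$ maximize $h(x,a)$ subject to
$L_a(x)=w$. Define
$$B'_g=\{w\in{\rm supp}\,\nu_x:\ x\in C_{g,a(w)}\}\subseteq W_x,\qquad g\in\Gamma.$$
The average $\nu_x$--measure of these sets is at least $\EE_ah(x,a)$. Hence their
average density in $W_x$ is at least $1/2+\varepsilon/4$. But by (\ref{star}), for
every box $R$ the coordinate $(R,t(x,R))$ vanishes on $\bigcap_{g\in R}B'_g$. This
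contradicts the induction hypothesis in the space $W_x$.
\end{proof}

\begin{theo}\label{main1}
Let $d\ge1$ and $\varepsilon>0$. For $r\ge d\cdot n(d,\varepsilon)$ we have
$$(1/2-\varepsilon)2^r<F(r,r-d)\le2^{r-1}.$$
\end{theo}
\begin{proof}
The upper bound holds since $F(r,r-d)\le F(r,r)=2^{r-1}$. For the lower bound let
$\mu(B)\ge1/2+\varepsilon$ and $n=n(d,\varepsilon)$. Choose linearly independent
vectors $v_{i,a}$, $i\in[d]$, $a\in[n]$. For $g\in[n]^d$ put
$B_g=B+\sum_iv_{i,g_i}$. Lemma \ref{grid} gives a box $\prod_i\{a_i,b_i\}$ whose
intersection lies in no affine hyperplane. This intersection is a translate of
$B_U$, where $U$ is the $d$--subspace spanned by the vectors
$v_{i,a_i}+v_{i,b_i}$. So $B$ is not $d$--admissible, and Proposition \ref{comp}
gives the result.
\end{proof}

{\it Remark 2} Our $n(d,\varepsilon)$ comes from iterated Ramsey theorems and is
very large. Some restriction on $d$ is necessary. Indeed (\ref{eqAA}) gives
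$F(r,r-d)<r2^{r-d}\ln2$, which is $o(2^r)$ once $d-\log r\to\infty$.

\section{The value of $F(r,r-2)$ derived by stability}

We follow the stability method of Simonovits \cite{Si}. First we show that a
large $2$--admissible set is close to a level set of a quadratic form. Then we
bound such sets exactly.

In Lemmas \ref{dec}--\ref{stab} we consider a sequence of sets $B\subseteq V$ with
$r\to\infty$, and we pass to subsequences freely. The first lemma is a version of
the standard quadratic regularity lemma (see \cite{Gr}). We include its short
proof for the binary case.

\begin{lemm}\label{dec}
Let $\theta>0$. Along a subsequence there are fixed integers $a,b\ge0$, a linear
surjection $\ell:V\to\FF_2^a$, quadratic forms ${\bf Q}=(Q_1,\ldots,Q_b)$ and a
decomposition $1_B=f_1+f_2+f_3$ such that

(i) the rank of $\lambda\cdot{\bf Q}$ tends to infinity for every $\lambda\ne0$;

(ii) $f_1$ and $f_1+f_3$ are conditional expectations of $1_B$, and $f_1$ is a
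function of $(\ell,{\bf Q})$;

(iii) $\|f_2\|_{U^3}=o(1)$ and $\EE|f_3|\le\theta^2$.
\end{lemm}
\begin{proof}
Let $\F_0$ be the trivial partition of $V$, and put
$e_k=\|\EE(1_B|\F_k)\|_2^2$. Obtain $\F_{k+1}$ by refining $\F_k$ with a polynomial
of degree at most two, chosen to maximize $e_{k+1}$. Then
$1_B-\EE(1_B|\F_k)$ has correlation at most $\sqrt{e_{k+1}-e_k}$ with every
quadratic phase.

Pass to a subsequence on which each $e_k$ has a limit $\bar e_k$, and let
$\bar e=\sup_k\bar e_k$. Let $k=k(r)\to\infty$ so slowly that $e_k$ and $e_{k+1}$
tend to $\bar e$. Fix $j$ with $\bar e-\bar e_j<\theta^4$. Put
$f_1=\EE(1_B|\F_j)$ and $f_2=1_B-\EE(1_B|\F_k)$. Then (iii) follows from Theorem
\ref{inverse}(i) and from $\|f_3\|_2^2=e_k-e_j$.

The partition $\F_j$ is given by $j$ quadratic forms. If a nontrivial combination
of them has bounded rank along a subsequence, then it is a function of boundedly
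many linear forms. We replace one form occurring in the combination by these
linear forms. After at most $j$ steps (i) holds, and we let the components of
$\ell$ be a basis for the span of the linear forms obtained.
\end{proof}

Write $\boldsymbol\beta=(\beta_1,\ldots,\beta_b)$ for the polar forms. Below,
``almost all'' means all but a fraction $o(1)$. The functions $h,h_i:V\to[-1,1]$
may depend on $r$, but not on $u,v$.

\begin{lemm}\label{equi}
(a) ${\bf Q}$ is equidistributed, up to $o(1)$, on every plane of bounded
codimension.

(b) For almost all $(u,v)\in V^2$ the components of $\ell$,
$\boldsymbol\beta(\cdot,u)$, $\boldsymbol\beta(\cdot,v)$ are linearly independent,
and $h$ has mean $\EE h+o(1)$ on every fibre of
$x\mapsto(\boldsymbol\beta(x,u),\boldsymbol\beta(x,v))$.

(c) Suppose that $\|h_j\|_{U^3}=o(1)$ for some $j$. Then for almost all $(u,v)$
the function
$$P(x)=h_1(x)h_2(x+u)h_3(x+v)h_4(x+u+v)$$
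has mean $o(1)$. If moreover some $h_i$ is identically $1$, then for almost all
$(u,v)$ all Fourier coefficients of $P$ are $o(1)$.
\end{lemm}
\begin{proof}
(a) This follows from Lemma \ref{dec}(i) and the facts on rank in Section III.

(b) Let $(\lambda,\lambda')\ne0$. For random $(u,v)$ the functional
$\lambda\cdot\boldsymbol\beta(\cdot,u)+\lambda'\cdot\boldsymbol\beta(\cdot,v)$ is
uniform on a space whose dimension tends to infinity. So it is almost never a
combination of the components of $\ell$. By Parseval's identity the Fourier
coefficient of $h$ at this functional has mean square $o(1)$.

(c) The Gowers--Cauchy--Schwarz inequality \cite{Go} gives
$\EE_{u,v}(\EE P)^2\le\|h_j\|_{U^3}^2$. For the second claim we may assume by
symmetry that $h_4=1$. Then
$$\EE_{u,v}\|P\|_{U^2}^4=\EE_{k,l}\prod_{i=1}^3\EE_x\Delta_k\Delta_lh_i(x)
\le\|h_j\|_{U^3}^4.\qedhere$$
\end{proof}

\begin{lemm}\label{stab}
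Let $B$ be $2$--admissible with $\mu(B)\ge1/2$, and let $r\to\infty$. Then $B$
differs in a set of density $o(1)$ from a set $\{x:Q(x)=c\}$, where $Q$ is a
quadratic form and $c\in\FF_2$.
\end{lemm}
\begin{proof}
Put $f=2\cdot1_B-1$. By Theorem \ref{inverse}(ii) it suffices to show that if
$\|f\|_{U^3}\to\tau$ along a subsequence, then $\tau=1$.

{\it Step 1: $\tau>0$.} Suppose that $\tau=0$. For $U=\langle u,v\rangle$ write
$\xi_{u,v}=\xi_U$. Admissibility gives
$$\EE_x\bigl(1-(-1)^{\xi_{u,v}(x)}\bigr)\prod_{w\in U}(1+f(x+w))=0.$$
Expand the product. By Lemma \ref{equi}(c), for almost all $(u,v)$ every term is
$o(1)$ except $1$ and $-\EE(-1)^{\xi_{u,v}}\Delta_u\Delta_vf$. Hence
$\Delta_u\Delta_vf=(-1)^{\xi_{u,v}}$ outside a set of density $o(1)$. We now argue
as in linearity testing \cite{BLR}. The identity
$\Delta_{u+u'}\Delta_vf(x)=\Delta_u\Delta_vf(x)\,\Delta_{u'}\Delta_vf(x+u)$ shows
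that for almost all $(u,u',v)$
$$\xi_{u+u',v}(x)=\xi_{u,v}(x)+\xi_{u',v}(x+u)$$
for most $x$, and hence for all $x$. Taking $x=0$ gives $\xi_{u',v}(u)=0$. This
holds for only half of the vectors $u$, a contradiction.

{\it Step 2: counting planes.} Apply Lemma \ref{dec} with $\theta$ small in terms of
$\tau$. For $\alpha=(z,y)\in\FF_2^a\times\FF_2^b$ let
$X_\alpha=\{x:\ell(x)=z,\ {\bf Q}(x)=y\}$, and let $\rho_\alpha$ be the value of
$f_1$ there. Call $\alpha$ {\it regular} if the mean of $|f_3|$ on $X_\alpha$ is at
most $\theta$. The other sets $X_\alpha$ have total density at most $\theta$.

By (RM), the pairs $(u,v)$ with
$$\ell(u)=\ell(v)=0,\qquad{\bf Q}(u)={\bf Q}(v)={\bf Q}(u+v)=0$$
have density at least $2^{-2a-6b}$. So we can choose such a pair, linearly
independent, which is not exceptional in any of the boundedly many applications
of Lemma \ref{equi} in Steps 2 and 3. Put $U=\langle u,v\rangle$.

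For regular $\alpha=(z,y)$ and $\alpha'=(z,y')$, possibly equal, let
$$K=\{x\in X_\alpha:\ \boldsymbol\beta(x,u)=y+y',\ \boldsymbol\beta(x,v)=0\}.$$
Then $x\in K$ exactly when $x,x+v\in X_\alpha$ and $x+u\in X_{\alpha'}$, and in this
case also $x+u+v\in X_{\alpha'}$. By Lemma \ref{equi}(a),(b) we have
$\mu(K)=2^{-a-3b}+o(1)$. By (b), applied to $|f_3|1_{X_\alpha}$ and
$|f_3|1_{X_{\alpha'}}$, the mean of $|f_3|$ on each $K+w$, $w\in U$, is at most
$\theta+o(1)$.

The function $1_{X_\alpha}$ is an average of quadratic phases, so
$\|f_21_{X_\alpha}\|_{U^3}=o(1)$. By (c), in the mean of
$\prod_{w\in U}1_B(x+w)$ over $K$ we may replace each factor $1_B$ by $f_1+f_3$
with error $o(1)$. Replacing a factor further by $f_1$ costs at most $\theta+o(1)$.
Thus for large $r$
\begin{equation}\label{count}
\mu(K\cap B_U)/\mu(K)\ge\rho_\alpha^2\rho_{\alpha'}^2-5\theta.
\end{equation}

{\it Step 3: the form of $\xi_U$.} Suppose that $\xi_U$ is not a combination of the
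components of $\ell$, $\boldsymbol\beta(\cdot,u)$, $\boldsymbol\beta(\cdot,v)$.
Take $\alpha'=\alpha$. By (a), $\xi_U$ vanishes on a fraction $1/2+o(1)$ of $K$.
Every $x\in B_U$ satisfies $x,x+u,x+v\in B$ and $\xi_U(x)=0$. We count such $x\in K$
by the same replacements, now using the second part of (c), and get
$$\mu(K\cap B_U)/\mu(K)\le\rho_\alpha^3/2+4\theta.$$
With (\ref{count}) this gives $\rho_\alpha\le1/2+72\theta$ for all regular $\alpha$.
Since $\EE f_1\ge1/2$, it follows that $\EE|2f_1-1|=O(\theta)$. From
$f=(2f_1-1)+2f_2+2f_3$ we get $\tau=O(\theta^{1/8})$, which is false for small
$\theta$. Hence
$$\xi_U=\gamma\cdot\ell+\lambda\cdot\boldsymbol\beta(\cdot,u)
+\lambda'\cdot\boldsymbol\beta(\cdot,v).$$

Let $S$ be the set of regular $\alpha$ with $\rho_\alpha\ge2\theta^{1/4}$, and put
$\delta=3\theta^{1/4}$. The part of $B$ outside $\bigcup_{\alpha\in S}X_\alpha$ has
density at most $\delta$. For $(z,y),(z,y')\in S$ the set $K\cap B_U$ is nonempty by
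(\ref{count}). Therefore
$$\gamma\cdot z+\lambda\cdot(y+y')=0,$$
and by symmetry the same holds with $\lambda'$ in place of $\lambda$.

If $\gamma\ne0$, take $y=y'$. We see that $B$ differs from the hyperplane
$\gamma\cdot\ell=0$ in a set of density at most $2\delta$, so
$\tau^8\ge1-O(\delta)$.

If $\gamma=0$, we may assume that $\lambda\ne0$. Then $\lambda\cdot y=g(z)$ on $S$
for some $g:\FF_2^a\to\FF_2$. Put $q=\lambda\cdot{\bf Q}$ and
$C=\{x:q(x)=g(\ell(x))\}$. Since $\mu(C)=1/2+o(1)$, we get
$\mu(B\triangle C)\le2\delta+o(1)$. It remains to treat this case.

{\it Step 4: $g$ is nearly quadratic.} Let $\beta$ be the polar form of $q$, and let
$\bar u\in\FF_2^a$. By (a) and (b), a positive fraction of all pairs satisfy
$$\ell(v)=0,\qquad q(v)=1,\qquad\ell(u)=\bar u,\qquad\beta(u,v)=0.$$
Choose a new pair of this kind for which $\beta(\cdot,u)$, $\beta(\cdot,v)$ and the
components of $\ell$ are independent, and put $U=\langle u,v\rangle$. With
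$z=\ell(x)$, the set $C_U$ is given by
$$q(x)=g(z),\qquad\beta(x,v)=1,\qquad\beta(x,u)=q(u)+g(z)+g(z+\bar u).$$
By (a) it has density $1/8+o(1)$, and $z$ is asymptotically uniform on it. As
$\mu(C_U\setminus B_U)\le8\delta+o(1)$, the functional $\xi_U$ vanishes on a
fraction at least $1-64\delta-o(1)$ of $C_U$.

A functional outside the span of $\ell,\beta(\cdot,u),\beta(\cdot,v)$ vanishes on a
fraction $1/2+o(1)$ of $C_U$. A nonzero functional in the span of
$\ell,\beta(\cdot,v)$ vanishes on a fraction at most $1/2+o(1)$, because
$\beta(x,v)=1$ there. So $\xi_U$ lies in the first span and involves
$\beta(\cdot,u)$. Hence $g(z)+g(z+\bar u)$ agrees with an affine function on a
fraction at least $1-65\delta$ of the vectors $z$. This holds for every $\bar u$,
so
$$\|(-1)^{q+g\circ\ell}\|_{U^3}^8=\EE_{\bar u}\|\Delta_{\bar u}(-1)^g\|_{U^2}^4
\ge(1-130\delta)^4.$$
Again $\tau^8\ge1-O(\delta)$. Letting $\theta\to0$ gives $\tau=1$.
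\end{proof}

We turn to the exact count.

\begin{lemm}\label{exact}
Let $r\ge9$ and let $B$ be $2$--admissible with $\mu(B)\ge1/2$. Suppose that
$\mu(B\triangle C)<2^{-7}$, where $C=\{x:Q(x)=c\}$ for a quadratic form $Q$. Then
$$|B|\le2^{r-1}+\max\{\sigma(r-1),\,2^{\lfloor r/2\rfloor}\}.$$
\end{lemm}
\begin{proof}
Let $\beta$ be the polar form of $Q$ and $Z$ its radical. We consider only
$2$--subspaces $U$ on which $\beta$ vanishes. For these $C_U=C\cap K_U$, where
$$K_U=\{x:\ \beta(x,w)=Q(w)\text{ for all }w\in U\}$$
is given by two affine equations. The set $\{x\in C_U:\xi_U(x)=1\}$ is the support
of a polynomial of degree at most $5$. It misses $B_U$, so its density is at most
$4\mu(C\setminus B)<2^{-5}$. By (RM) it is empty. Thus
\begin{equation}\label{van}
\xi_U=0\quad\text{on }B_U\cup C_U.
\end{equation}
Let $N=\{w\in Z:Q(w)=0\}$. This is a subspace of codimension at most one in $Z$.

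Suppose that $\dim N\ge2$, and take $U\subseteq N$. Then $C_U=C$, so $C$ lies in
the hyperplane $H=\ker\xi_U$. Since $\mu(H\setminus C)<2^{-7}$, (RM) gives $C=H$,
and in particular $\beta=0$. Now (\ref{van}) shows that $B_U\subseteq H$ for every
$2$--subspace $U\subseteq H$. Hence $B\setminus H$ is a Sidon set and
$|B|\le2^{r-1}+\sigma(r-1)$.

Let now $\dim N\le1$. Then $Q$ has rank at least $r-2$, so $C$ meets every plane of
codimension at most three. By (\ref{van}), $\xi_U$ therefore vanishes on all of
$K_U$. If $N$ contains a vector $w\ne0$, choose $v\notin Z$ with $Q(v)=1$. For
$U=\langle w,v\rangle$ the set $K_U=\{x:\beta(x,v)=1\}$ spans $V$, which is
impossible. So $N=\{0\}$ and $\dim Z\le1$.

We claim that $\beta(x,x')=0$ for all $x,x'\in B'=B\setminus C$. Suppose not, and
put $u=x+x'$. Since $Q(x)=Q(x')$, we have $Q(u)=\beta(x,u)=1$. Let
$T=\{y:\beta(y,u)=1\}$. The set $C\cap T$ is invariant under adding $u$, and has
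density at least $1/8$ by (RM). So it contains a point $y\notin\{x,x'\}+Z$ with
$y,y+u\in B$. Put $U=\langle u,x+y\rangle$. Then $\beta$ vanishes on $U$ and
$U\cap Z=\{0\}$, so $K_U$ is a hyperplane of $T$. The coset
$x+U=\{x,x',y,y+u\}$ lies in $B$, so $x\in B_U$. Also $x\in T\setminus K_U$, since
$Q(x)\ne Q(y)$. Hence $\xi_U$ vanishes on the affine span of $K_U\cup\{x\}$, which
is $T$. As $T$ spans $V$, this is a contradiction, and the claim follows.

Thus $\beta$ vanishes on $L={\rm span}(B'\cup Z)$, and $Q$ is linear on $L$.

If $r$ is odd, then $Z=\{0,w\}$ with $Q(w)=1$. So $|C|=2^{r-1}$,
$\dim L\le(r+1)/2$, and $|B'|\le|L|/2\le2^{(r-1)/2}$.

If $r$ is even, then $Z=\{0\}$, $\dim L\le r/2$ and
$|C|=2^{r-1}\pm2^{r/2-1}$. The bound follows when $|B'|\le2^{r/2-1}$. Otherwise
$\dim L=r/2$, and $Q$ is constant on more than half of $L$, so $Q$ vanishes on $L$.
Then $Q$ is hyperbolic and $c=1$, and we get
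$|B|\le(2^{r-1}-2^{r/2-1})+2^{r/2}$.
\end{proof}

\begin{theo}\label{main2}
There is an $r_0$ such that for all $r\ge r_0$
$$F(r,r-2)=\begin{cases}2^{r-1}-2^{r/2},& r\text{ even},\\
2^{r-1}-\sigma(r-1)=G(r-1,r-3),& r\text{ odd}.\end{cases}$$
\end{theo}
\begin{proof}
Propositions \ref{con1} and \ref{con2} give the upper bounds. Let $B$ be a largest
$2$--admissible set, so that $\mu(B)\ge1/2$. By Lemma \ref{stab} it satisfies the
hypothesis of Lemma \ref{exact} for all large $r$. By (\ref{sid}), the maximum in
that lemma is $2^{r/2}$ for even $r$ and $\sigma(r-1)$ for odd $r$.
\end{proof}

{\it Remark 3} For both parities, (\ref{sid}) gives
$F(r,r-2)=2^{r-1}-\Theta(2^{r/2})$. For large odd $r$, evaluating $F(r,r-2)$ is
the same problem as finding the longest double--error--correcting binary linear
code with $r-1$ parity checks. Our proof gives no explicit $r_0$. The formula for
even $r$ is also correct at $r=4$, where $F(4,2)=4$.

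\end{document}
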